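# A Locally Wired Oja Network Learns Θ(n) Principal Components in Time Independent of n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou and Wang gave the first convergence rate for the biological Oja's rule. Their aim was to explain how a pathway as large as the retina can learn quickly. Such a pathway compresses $n$ inputs into $k=\Theta(n)$ outputs. In this regime every rotation-equivariant learner, including the standard fully connected PCA networks, needs $\Omega(n)$ samples.

We show that local wiring removes the dependence on $n$. We analyze Oja's subspace rule when each neuron contacts only a patch of the input and the patches overlap. For stationary inputs with a finite correlation length, the randomly initialized network learns any given column of the top-$k$ projector to accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ samples, whatever the values of $n$ and $k$. With $\mathrm{poly}(\log n,1/\epsilon)$ samples it achieves a gap-free guarantee in operator norm, which networks built from disjoint rectangular patches cannot achieve at all. The main step is to prove that the instability of Oja's flow from a random local start decays like $1/\text{time}$, uniformly in the size of the network.

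## 1 Introduction

The retina sends the signals of about $10^8$ photoreceptors through about $10^6$ ganglion cells, and it adapts within seconds. Chou and Wang [CW20] argued that a learning rule for this pathway should therefore converge in a time that barely depends on the number of cells. For the single-neuron rule of Oja [Oja82], they proved that $\tilde O(\lambda_1/(\epsilon\,\mathsf{gap}^2))$ samples suffice to find the top principal component with constant probability.

Two obstacles separate this bound from its motivation. First, the pathway must learn a constant fraction of all the components. Second, the bound is for inputs of unit norm, and this normalization hides the dimension. Stationary images with a finite correlation length have $\lambda_1=\Theta(1/n)$ after normalization, so $\lambda_1/\mathsf{gap}^2=\Omega(n)$. A better analysis of fully connected networks cannot help: until they have seen $\Omega(n)$ samples, they do essentially no better than a random guess (Theorem 4.3).

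A ganglion cell, however, sees only a small patch of the image. We prove that this restriction is enough to make learning fast.

**Theorem 1.1 (informal).** *Consider stationary inputs with a finite correlation length. Oja's subspace rule with local, overlapping receptive fields learns $k=\Theta(n)$ principal components from a random start. The number of samples is independent of $n$ for a guarantee at any given location, and polylogarithmic in $n$ for a guarantee in operator norm.*

Section 1.1 defines the model and Section 1.2 describes the results. Section 1.3 explains the ideas, and Section 1.4 discusses earlier work.

### 1.1 The locally wired Oja's rule and streaming k-PCA

The input cells form the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, so $n=L^d$. The case of images is $d=2$. We write $|i-i'|$ for the $\ell_\infty$ distance on $\mathbb T$. The output neurons sit at a set $J\subset\mathbb T$ of size $k$, where $0<k<n$. Fix a constant $C_0\ge 2$.

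**Problem 1.2 (Streaming $k$-PCA on a sensory sheet).** The inputs $x_1,x_2,\ldots\in\mathbb R^{\mathbb T}$ are i.i.d., with entries bounded by $C_0$ in absolute value. The matrix $A=\mathbb E[xx^\top]$ satisfies
$$|A_{ii'}|\le C_0e^{-|i-i'|/C_0},\qquad A\succeq I/C_0 .$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. The goal is to learn the projector $\Pi$ onto its top $k$ eigenvectors, with ties broken arbitrarily.

The lower bound on $A$ is a noise floor. We make no independence or mixing assumption on the entries of an input.

**Definition 1.3 (Locally wired Oja's rule).** An *arbor of radius $R$* is a matrix $\phi\in[0,1]^{\mathbb T\times J}$ such that

- $\phi_{ij}=1$ for $|i-j|\le R/2$, and $\phi_{ij}=0$ for $|i-j|\ge R$;
- $|\phi_{ij}-\phi_{i'j}|\le C_0|i-i'|/R$.

The weights $W_t\in\mathbb R^{\mathbb T\times J}$ evolve by
$$y_t=W_{t-1}^\top x_t,\qquad (W_t)_{ij}=(W_{t-1})_{ij}+\eta\,\phi_{ij}^2\,y_{t,j}\,(x_t-W_{t-1}y_t)_i. \tag{1.1}$$

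This is Oja's subspace rule [Oja89] with an arbor function, as in the developmental models of [Lin86, MKS89]. With one neuron and $\phi\equiv1$, it is the rule studied in [CW20].

The update of a synapse involves only cells within distance $O(R)$. It is a product of pre- and postsynaptic activity if input cells receive negative feedback through reciprocal synapses [Fyf05]. There is no orthonormalization step and no weight sharing.

> **Question.** Does (1.1) find the principal subspace although almost all connections are missing? If so, how does the learning time depend on $n$?

### 1.2 Our results

We prove the following statements, which appear formally in Section 4.

- **Global convergence.** Suppose the input covariance is stationary and the neurons have uniform density $\rho$, outside a finite set of exceptional densities. From a random local start, after $\mathrm{poly}(1/\epsilon,\log(1/\delta))$ samples, any given column of $WW^\top$ is within $\epsilon$ of the same column of $\Pi$ with probability $1-\delta$. After $\mathrm{poly}(1/\epsilon,\log(n/\delta))$ samples,
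$$\|(A-\lambda_kI)(WW^\top-\Pi)\|\le\epsilon. \tag{1.2}$$
- **Local convergence.** Given an eigengap and a warm start, stationarity is not needed. The number of samples then grows like $\log n$.
- **Lower bounds.** Rotation-equivariant learners need $\Omega(n)$ samples. Disjoint rectangular patches cannot achieve (1.2) for small $\epsilon$.

For stationary inputs the eigengap vanishes as $n$ grows, which is why (1.2) takes a gap-free form. For every $\Delta>0$, it says that $WW^\top$ and $\Pi$ agree up to $\epsilon/\Delta$ on the span of all eigenvectors with $|\lambda_i-\lambda_k|\ge\Delta$.

**Biological perspectives.** Limited wiring is often treated as a cost. Here it lowers the learning time from linear in $n$ to constant, and the network still approximates the optimum of the fully connected problem. The exponents of our polynomials are large. The theorems settle the scaling in $n$, but they do not give a useful numerical estimate for a real retina.

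### 1.3 Technical overview

We compare (1.1) with the noiseless, fully wired flow from the same start. Grönwall's inequality allows errors to grow by $e^{O(s)}$ up to time $s$. That would require a radius and a sample size exponential in $1/\epsilon$.

**Insight 1: One quantity controls the flow.** We define a *defect* $\gamma(s)$ that bounds the error of the flow. It also bounds the rate at which perturbations grow, and it controls how far receptive fields spread. The losses are polynomial in $\exp\int\gamma$.

**Insight 2: A random local start has defect $O(1/s)$.** This makes $\exp\int\gamma$ polynomial. We prove it with Gordon's escape theorem on each tile of the initialization. That theorem needs only a bound on a trace, and the boundaries between tiles contribute little to the trace.

**Insight 3: A one-shot analysis with finite range.** As in [CW20], we solve the linearized error recursion in closed form and control the noise with a stopping time. Our propagator has finite range in space, so an entrywise bound on it does not involve $n$.

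### 1.4 Related works

**Fully connected networks and algorithms.** Yan, Helmke and Moore [YHM94] analyzed the continuous subspace flow. Finite-sample bounds for Oja's algorithm with QR steps appear in [AL17, HNW21], and more recently in [PRS26, XL26]. Lipshutz and Lipshutz [LL26] proved global stability for the continuum limit of a Hebbian/anti-Hebbian network. These works assume no spatial structure. With isotropic initialization, the corresponding online methods all fall under our lower bound.

| Method | Wiring | Samples for stationary inputs |
|---|---|---|
| Biological Oja's rule, $k=1$ [CW20] | full | the bound is $\Omega(n)$ |
| Oja with QR, $k=\Theta(n)$ [AL17, HNW21] | full | $\Omega(n)$ necessary |
| Hebbian/anti-Hebbian, $k=\Theta(n)$ [LL26] | full | $\Omega(n)$ necessary |
| This work, $k=\Theta(n)$ | local | $O(1)$ pointwise, $\mathrm{polylog}\,n$ uniform |

**Spatial structure.** A centralized algorithm can estimate a nearly banded covariance matrix from $O(\log n)$ samples [BL08] and then diagonalize it. Thus the statistical possibility is known. Our contribution is that the classical Hebbian dynamic achieves it with no covariance estimate. Locally connected networks have been studied in simulation, for example in [GL10]. We know of no earlier convergence rate for them in this regime.

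**Localized orbitals.** Electronic structure methods also seek an invariant subspace using vectors of restricted support [MGC93]. There the restriction is known to create spurious local minima [KMG95]. Exponential decay estimates for spectral projectors rely on a gap [BBR13]. Our localization estimate follows a finite-time trajectory and needs no gap.

## 2 Preliminaries

### 2.1 Notations

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\max}$ for the largest absolute entry. The entrywise product is $\circ$. We write $P^\perp=I-P$, and $A-\mu$ for $A-\mu I$.

The constants $c,C$ and those in $O(\cdot)$ depend only on $d$, $C_0$ and, where present, the fixed objects $a,\rho$ of Section 4. They never depend on $L$. Under Problem 1.2, $\|A\|=O(1)$, and $\|U\|_A=\langle U,AU\rangle^{1/2}$ is equivalent to $\|U\|_F$.

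An *$r$-local start* is a matrix $W_0$ with $W_0^\top W_0=I$ and $(W_0)_{ij}=0$ whenever $|i-j|>2r$. Here $r$ is a positive integer.

### 2.2 Probability toolbox

**Azuma's inequality.** A sum of $T$ martingale differences, each bounded by $b$, exceeds $b\sqrt{2T\log(2/\delta)}$ in absolute value with probability at most $\delta$.

**Lemma 2.1 (Escape through a mesh [Gor88]; see [CRPW12, §3]).** *Let $\Omega$ be a closed subset of the unit sphere of $\mathbb R^N$, and let $w=\mathbb E\sup_{u\in\Omega}g^\top u$ with $g\sim N(0,I)$. If $w\le\sqrt{m-1}$, then a uniformly random subspace of codimension $m$ meets $\Omega$ with probability at most $\exp(-(\sqrt{m-1}-w)^2/2)$.*

### 2.3 Approximation toolbox

We use three classical facts.

- **Schur's test.** If all absolute row and column sums of $M$ are at most $b$, then $\|M\|\le b$.
- **Jackson's theorem.** A $K$-Lipschitz function on $(\mathbb R/2\pi\mathbb Z)^d$ is uniformly within $O(K/b)$ of a trigonometric polynomial of degree at most $b$ in each variable.
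- **Bernstein's inequality.** A trigonometric polynomial $f$ of degree $b$ satisfies $\sup|f'|\le b\sup|f|$. Testing against unit vectors extends this to matrix-valued $f$ in operator norm.

## 3 Analyzing the Continuous, Fully Wired Flow

Let $F(W)=(I-WW^\top)AW$, so that the mean increment in (1.1) is $\eta\,\phi\circ\phi\circ F(W)$. Given an $r$-local start, let $Z(s)$ solve
$$\dot Z=F(Z),\qquad Z(0)=W_0 .$$
Put $H=Z^\top AZ$ and $P=ZZ^\top$.

### 3.1 The closed form and the defect

We first recall standard properties of this flow [YHM94]. The matrix $\Gamma=Z^\top Z$ satisfies $\dot\Gamma=(I-\Gamma)H+H(I-\Gamma)$. Hence $\Gamma\equiv I$, and $P$ is a projector. Since $\dot Z=AZ-ZH$,
$$\operatorname{range}P(s)=e^{sA}\operatorname{range}P(0),\qquad \operatorname{range}P^\perp(s)=e^{-sA}\operatorname{range}P^\perp(0). \tag{3.1}$$
With the skew-symmetric matrix $G=AP-PA$, we also have
$$\dot Z=GZ,\qquad \dot P=AP+PA-2PAP. \tag{3.2}$$

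Fix a level $\mu=O(1)$. Write $A-\mu=A_+-A_-$ for the decomposition into positive and negative parts, and let $\Pi_\mu$ project onto the eigenvalues above $\mu$. For a horizon $S\ge1$, define the *defect* and the *amplification* by
$$\gamma(s)=\|A_-P(s)\|+\|A_+P^\perp(s)\|,\qquad \Lambda=\exp\Big(2\int_0^S\gamma(s)\,ds\Big).$$

**Lemma 3.1 (The defect).** *The function $\gamma$ is nonincreasing and $O(1)$. With $h=\lambda_{\min}(H)$,*
$$\|(A-\mu)(P-\Pi_\mu)\|\le\gamma,\qquad \|P^\perp AP\|\le\gamma,\qquad P^\perp AP^\perp\preceq(h+\gamma)P^\perp .$$

*Proof.* Fix $u\ne0$ and let $v=e^{sA}u$. The derivative of $\|A_-v\|^2/\|v\|^2$ is twice the covariance of $\max(\mu-\lambda,0)^2$ and $\lambda$ under the normalized spectral measure of $v$. This covariance is nonpositive, since the first function is nonincreasing in $\lambda$. By (3.1), $\|A_-P(s)\|$ is nonincreasing. The other term is treated symmetrically.

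The first inequality follows from $(A-\mu)(\Pi_\mu-P)=A_+P^\perp+A_-P$. The second follows from $P^\perp AP=P^\perp(A_+-A_-)P$. For the third, combine $h\ge\mu-\|A_-P\|$ with $P^\perp AP^\perp\preceq(\mu+\|A_+P^\perp\|)P^\perp$. ∎

### 3.2 Linearization along the flow

The derivative of $F$ at $Z$ is
$$F'(Z)[D]=AD-ZZ^\top AD-DZ^\top AZ-ZD^\top AZ. \tag{3.3}$$
We estimate it in the norm $\|\cdot\|_A$, in which Oja's flow is a gradient flow [WE95].

**Lemma 3.2 (The defect bounds the instability).** *For every $D\in\mathbb R^{\mathbb T\times J}$,*
$$\langle AD,F'(Z)[D]\rangle\le2\gamma\|D\|_A^2 .$$

*Proof.* Let $M=Z^\top AD$ and $D'=D-ZH^{-1}M$. Then $Z^\top AD'=0$, so $D^\top AD=M^\top H^{-1}M+D'^\top AD'$. By (3.3),
$$\langle AD,F'(Z)[D]\rangle=\|P^\perp AD\|_F^2-\operatorname{tr}(D'^\top AD'H)-\big[\operatorname{tr}(M^\top H^{-1}MH)+\operatorname{tr}M^2\big].$$
With $Y=H^{-1/2}MH^{1/2}$, the bracket equals $\|Y\|_F^2+\operatorname{tr}Y^2$, which is nonnegative. Also
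$$\operatorname{tr}(D'^\top AD'H)\ge h\big(\|D\|_A^2-\operatorname{tr}(M^\top H^{-1}M)\big).$$
Therefore
$$\langle AD,F'(Z)[D]\rangle\le\big\langle AD,(P^\perp+hZH^{-1}Z^\top)AD\big\rangle-h\|D\|_A^2. \tag{3.4}$$

By Lemma 3.1 and $P\preceq PAP/h$,
$$A\preceq PAP+P^\perp AP^\perp+\gamma I\preceq(h+2\gamma)\big(P^\perp+ZHZ^\top/h\big).$$
Inverting gives $P^\perp+hZH^{-1}Z^\top\preceq(h+2\gamma)A^{-1}$. Substitute this into (3.4). ∎

### 3.3 Receptive fields stay localized

**Lemma 3.3 (Localization).** *Let $\ell=r(\Lambda S)^2$. For every integer $p\ge1$, all $s\le S$ and all $i\ne j$,*
$$|Z_{ij}(s)|\le C_p\,(\ell/|i-j|)^p .$$

*Proof.* Fix $j$ and let $q(u)=|u-j|$. For a matrix whose rows and columns are indexed by subsets of $\mathbb T$, define
$$(\partial M)_{uv}=(q(u)-q(v))M_{uv}.$$
This operation satisfies the Leibniz rule. Schur's test gives $\|\partial^pA\|\le C_p$. The function $\theta\mapsto e^{\mathrm i\theta q}W_0e^{-\mathrm i\theta q}$ is a trigonometric polynomial of degree at most $2r$ and norm $1$. Bernstein's inequality therefore gives $\|\partial^pW_0\|\le(2r)^p$, and so $\|\partial^pP(0)\|\le(4r)^p$.

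*The projector.* We prove by induction on $p\ge1$ that
$$\sup_{s\le S}\|\partial^pP(s)\|\le C_pr^p(\Lambda S)^{2p-1}. \tag{3.5}$$
Call a matrix *lower order* if its norm is at most $C_pr^p(\Lambda S)^{2p-2}$. Put $Y=\partial^pP$. When we apply $\partial^p$ to $P^2=P$ or to the equation for $\dot P$, every term not containing $Y$ is lower order by induction.

The identity $P^2=P$ shows that $YP+PY-Y$ is lower order. Hence so are $PYP$ and $P^\perp YP^\perp$. Since $Y^\top=\pm Y$, it remains to bound $P^\perp YP$.

Complete $Z(0)$ to an orthonormal basis by $Z_\perp(0)$, and let $\dot Z_\perp=GZ_\perp$. This is Kato's transport of frames [Kat50]. The columns of $\dot Z$ lie in the range of $P^\perp$, and those of $\dot Z_\perp$ lie in the range of $P$. Thus, when we differentiate $X=Z_\perp^\top YZ$, the derivatives of the frames meet only the diagonal blocks of $Y$. Up to lower order terms,
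$$\dot X=Z_\perp^\top(AY+YA-2YAP-2PAY)Z=(Z_\perp^\top AZ_\perp)X-XH .$$
By Lemma 3.1, $\lambda_{\max}(Z_\perp^\top AZ_\perp)-\lambda_{\min}(H)\le\gamma$. The homogeneous equation therefore amplifies operator norms by at most $\Lambda$ on any subinterval of $[0,S]$. Variation of constants gives (3.5).

*The frame.* The matrix $G$ also satisfies (3.5). By (3.2),
$$\frac{d}{ds}\partial^pZ=G\,\partial^pZ+\sum_{p'=1}^p\binom p{p'}(\partial^{p'}G)(\partial^{p-p'}Z).$$
The homogeneous part preserves norms because $G$ is skew-symmetric. A second induction gives $\|\partial^pZ\|\le C_pr^p(\Lambda S)^{2p}=C_p\ell^p$. Finally, $(\partial^pZ)_{ij}=|i-j|^pZ_{ij}$. ∎

## 4 Main Results

We call Problem 1.2 *homogeneous* if the following three conditions hold.

1. **Stationarity.** The matrix $A$ is translation invariant, with eigenvalue $a(\omega)$ at each frequency $\omega\in(2\pi/L)\mathbb T$. The power spectrum $a$ is a fixed positive, even, nonconstant, real-analytic function on $(\mathbb R/2\pi\mathbb Z)^d$.
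2. **Uniform density.** For a fixed $\rho\in(0,1)$, every box $B\subseteq\mathbb T$ with shortest side $b$ satisfies $\big||J\cap B|-\rho|B|\big|\le C_0|B|/b$.
3. **A regular cutoff.** Let $\nu$ be the law of $a(\omega)$ for uniform $\omega\in(\mathbb R/2\pi\mathbb Z)^d$. The level $\mu$ defined by $\nu((\mu,\infty))=\rho$ is not a critical value of $a$.

Analyticity of $a$ is equivalent to exponential decay of correlations. An analytic function on a torus has finitely many critical values, so the third condition excludes only finitely many densities $\rho$. By the coarea formula, it implies that $\nu$ has a continuous positive density near $\mu$.

A *random start at scale $r$* is built as follows. Partition $\mathbb T$ into boxes, called tiles, with side lengths in $[r,2r]$. The neurons in each tile $B$ receive an independent, uniformly random orthonormal frame in $\mathbb R^B$. The tiles play no role in the update (1.1).

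**Theorem 4.1 (Global convergence).** *In the homogeneous case there are constants $C_1,C_2$ with the following property. Given $\epsilon,\delta\in(0,1)$ and $K\ge1$, set*
$$S=\lceil C_1\epsilon^{-3}\rceil,\quad r=\lceil C_2S^3K\rceil,\quad R=r^{14},\quad\eta=R^{-22d},\quad T=S/\eta .$$
*Suppose $L\ge R$. Run (1.1) with any arbor of radius $R$, from a random start at scale $r$.*

- *(Pointwise) If $K=\log(4/\delta)$, then for every $i\in\mathbb T$,*
$$\Pr\big[\|(W_TW_T^\top-\Pi)\mathbf e_i\|>\epsilon\big]\le\delta .$$
*In this case none of the parameters depends on $n$.*
- *(Uniform) If $K=\log(4n/\delta)$, then with probability at least $1-\delta$,*
$$\|(A-\lambda_k)(W_TW_T^\top-\Pi)\|\le\epsilon\quad\text{and}\quad\|W_T^\top W_T-I\|\le\epsilon .$$

**Theorem 4.2 (Local convergence).** *In Problem 1.2, suppose $\mathsf{gap}=\lambda_k-\lambda_{k+1}>0$. Let $W_0$ be an $r$-local start with $\|W_0W_0^\top-\Pi\|\le1/\sqrt2$. For all $\epsilon,\delta\in(0,1)$, there are a learning rate $\eta$ and*
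$$R=\mathrm{poly}\Big(\frac r{\epsilon\,\mathsf{gap}}\Big),\qquad T=\mathrm{poly}\Big(\frac r{\epsilon\,\mathsf{gap}}\Big)\log\frac{2n}\delta$$
*such that (1.1) gives $\|W_TW_T^\top-\Pi\|\le\epsilon$ with probability at least $1-\delta$.*

A learner that outputs a rank-$k$ projector $\hat P$ is *rotation equivariant* if applying an orthogonal matrix $O$ to all its inputs changes the law of its output to that of $O\hat PO^\top$.

**Theorem 4.3 (Lower bounds).**

1. *For every input distribution, a rotation-equivariant learner with $T$ samples satisfies*
$$\frac1n\sum_{i}\mathbb E\|(\hat P-\Pi)\mathbf e_i\|^2\ge\frac{2k}n\Big(1-\frac kn\Big)-\frac{4T}n .$$
2. *In the homogeneous case with $L\ge C$, let $B$ be a nonempty box with all sides shorter than $L$. If each column of $W$ is supported either in $B$ or in its complement, then $\|(A-\lambda_k)(WW^\top-\Pi)\|\ge c$.*

**Proof structure.** Section 5 shows that the online network follows the flow $Z$ once $R$ and $1/\eta$ are polynomially large in $\Lambda$, $S$ and $r$. Sections 6 and 7 bound $\Lambda$ for warm and random starts. Section 8 proves Theorem 4.3.

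## 5 The Online Network Follows the Flow

For the pointwise guarantee we need a slightly more general process. Given $J'\subseteq J$, the *$J'$-noisy network* updates the columns in $J'$ by (1.1). It updates the other columns by their mean increment. The choice $J'=J$ gives (1.1) itself.

**Theorem 5.1 (Tracking).** *Fix an $r$-local start and a set $J'$ with $|J'|\le N$, where $N\ge1$. Suppose that*
$$R\ge\max(\ell^2,C),\qquad \eta\le\frac{R^{-21d}}{\log(2N/\delta)},$$
*and that $T=S/\eta$ is an integer. Then the $J'$-noisy network satisfies $\|W_T-Z(S)\|\le1/R$ with probability at least $1-\delta$.*

### 5.1 Linearization and ODE trick

Let $\tilde Z=\phi\circ\phi\circ Z$, and let $\tilde A$ be $A$ with all entries at distance greater than $R$ set to zero. Since $R\ge4r$, we have $\tilde Z(0)=W_0$. Lemma 3.3 with $p=20d$ and Schur's test give, for $s\le S$,
$$\|Z(s)-\tilde Z(s)\|+\|A-\tilde A\|=O(\ell^{20d}R^{-19d})=O(R^{-9d}). \tag{5.1}$$

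We work in the space of matrices supported on $\{(i,j):|i-j|<R\}$. In this space $\|U\|=O(R^d)\|U\|_{\max}$.

Let $\tilde F'_t$ be the map (3.3) with $A,Z$ replaced by $\tilde A,\tilde Z(\eta(t-1))$. Define the deterministic operators
$$\mathcal L_tU=\phi\circ\tilde F'_t[\phi\circ U],\qquad \mathcal P_{t,t'}=(I+\eta\mathcal L_t)\cdots(I+\eta\mathcal L_{t'+1}).$$

**Lemma 5.2 (Closed form).** *We can write $W_t=\tilde Z(\eta t)+\phi\circ U_t$, where*
$$U_t=\eta\sum_{t'=1}^t\mathcal P_{t,t'}(\xi_{t'}+\zeta_{t'}). \tag{5.2}$$
*The $\xi_t$ are martingale differences supported on the columns $J'$. Whenever $\|U_{t-1}\|_{\max}\le R^{-5d}$,*
$$\|\xi_t\|_{\max}=O(R^{2d}),\qquad\|\zeta_t\|_{\max}=O(R^{-8d}).$$

*Proof.* On the columns $J'$, let
$$\xi_t=\phi\circ\big[(x_t-W_{t-1}y_t)y_t^\top-F(W_{t-1})\big],$$
and let $\xi_t$ vanish elsewhere. Set $U_0=0$ and
$$U_t=U_{t-1}+\eta\xi_t+\phi\circ\big[\eta F(W_{t-1})-Z(\eta t)+Z(\eta(t-1))\big].$$
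Then $W_t=\tilde Z(\eta t)+\phi\circ U_t$ by induction. Define $\zeta_t$ by $U_t=(I+\eta\mathcal L_t)U_{t-1}+\eta(\xi_t+\zeta_t)$. Iterating gives (5.2).

Suppose $\|U_{t-1}\|_{\max}\le R^{-5d}$. Then $D=\phi\circ U_{t-1}$ satisfies $\|D\|=O(R^{-4d})$, and $\|W_{t-1}\|=O(1)$. Since $F$ is cubic, (5.1) gives, in operator norm,
$$F(W_{t-1})=F\big(Z(\eta(t-1))\big)+\tilde F'_t[D]+O(\|D\|^2+R^{-9d}).$$
The increment of $Z$ is $\eta F(Z(\eta(t-1)))+O(\eta^2)$. This proves the bound on $\zeta_t$.

Each row and column of $W_{t-1}$ has norm $O(1)$ and $O(R^d)$ nonzero entries. So $y_t$ has entries $O(R^{d/2})$, and $W_{t-1}y_t$ has entries $O(R^d)$. This proves the bound on $\xi_t$. ∎

### 5.2 The propagator is bounded independently of n

**Lemma 5.3.** *For $0\le t'\le t\le T$, we have $\|\mathcal P_{t,t'}U\|_{\max}\le(R^{2d}/S)\,\|U\|_{\max}$.*

*Proof.* *Energy estimate.* Let $\Phi$ be the diagonal matrix formed from any column of $\phi$. The Lipschitz condition and Schur's test give $\|A\Phi-\Phi A\|=O(1/R)$. Applied column by column, this yields
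$$\|\phi\circ(AU)-A(\phi\circ U)\|_F=O(1/R)\|U\|_F .$$
Moreover, $\|A^{1/2}\Phi A^{-1/2}\|^2$ is the spectral radius of $A^{-1}\Phi A\Phi$. It is therefore at most $\|A^{-1}\Phi A\|\le1+O(1/R)$. Hence $\|\phi\circ U\|_A\le(1+O(1/R))\|U\|_A$.

Combining these two estimates with Lemma 3.2 and (5.1), we get
$$\langle AU,\mathcal L_tU\rangle\le\big(2\gamma(\eta(t-1))+O(1/R)\big)\|U\|_A^2. \tag{5.3}$$
Also, $\mathcal L_t$ has norm $O(1)$ as an operator for $\|\cdot\|_A$.

*Spatial weights.* Fix a neuron $j_0$ and let $q_j=\lfloor|j-j_0|/(3R)\rfloor$. Let $\mathcal E$ multiply column $j$ by $e^{-q_j/S}$.

By (3.3), $\mathcal L_t$ couples only columns at distance at most $3R$. It is thus a sum of three operators, which change $q$ by $-1$, $0$ and $1$. Each has norm at most $\|\mathcal L_t\|$, and conjugation by $\mathcal E$ multiplies each by a scalar $1+O(1/S)$. So $\mathcal E\mathcal L_t\mathcal E^{-1}-\mathcal L_t$ has norm $O(1/S)$.

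Using (5.3) and $\eta\le1/R\le1/S$, we find that for $\|\cdot\|_A$ the operator $\mathcal E(I+\eta\mathcal L_t)\mathcal E^{-1}$ has norm at most
$$\exp\big(2\eta\gamma(\eta(t-1))+O(\eta/S)\big).$$
As $\gamma$ is bounded and nonincreasing, $\mathcal E\mathcal P_{t,t'}\mathcal E^{-1}$ has norm $O(\Lambda)$. Consequently
$$|(\mathcal P_{t,t'}U)_{ij_0}|\le\|\mathcal E\mathcal P_{t,t'}U\|_F\le O(\Lambda)\|\mathcal EU\|_F\le O(\Lambda R^dS^{d/2})\|U\|_{\max}.$$
Finally, $\Lambda S^{d/2+1}\le(\Lambda S)^{2d}\le R^{d/2}$, and $R\ge C$ absorbs the constant. ∎

### 5.3 Concentration of the noise

*Proof of Theorem 5.1.* Let $\tau$ be the first $t$ with $\|U_t\|_{\max}>R^{-5d}$. For each $t\le T$, consider
$$M_t=\eta\sum_{t'\le t}\mathbf 1_{\{\tau\ge t'\}}\mathcal P_{t,t'}\xi_{t'} .$$
By Lemmas 5.2 and 5.3, each entry of $M_t$ is a sum of at most $T$ martingale differences of size $O(\eta R^{4d}/S)$.

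Only columns within distance $3RT$ of $J'$ can be nonzero. So there are at most $NT(CRT)^{2d}$ pairs of a time and an entry to consider. Azuma's inequality and a union bound show that, with probability at least $1-\delta$,
$$\max_{t\le T}\|M_t\|_{\max}=O\Big(R^{4d}\sqrt{\eta\log\frac{NR}{\eta\delta}}\Big)=O(R^{-6d}).$$

Suppose this event holds and $\tau=t\le T$. Then every indicator in $M_t$ equals one, and (5.2) gives
$$\|U_t\|_{\max}\le O(R^{-6d})+\eta T\cdot\frac{R^{2d}}S\cdot O(R^{-8d})<R^{-5d}.$$
This contradicts the definition of $\tau$. Hence $\tau>T$, and $\|W_T-Z(S)\|=O(R^{-4d})\le1/R$. ∎

We record that $\|W_T-Z(S)\|\le1/R$ implies
$$\|W_TW_T^\top-P(S)\|\le3/R,\qquad\|W_T^\top W_T-I\|\le3/R. \tag{5.4}$$

## 6 Local Convergence: Starting Near the Principal Subspace

*Proof of Theorem 4.2.* Take $\mu=(\lambda_k+\lambda_{k+1})/2$, so that $\Pi_\mu=\Pi$. Every $u$ in the range of $P(0)$ satisfies $\|\Pi^\perp u\|\le\|\Pi u\|$. For $v=e^{s(A-\mu)}u$ we get
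$$\|A_-v\|\le\sup_{z\ge0}ze^{-sz}\,\|\Pi^\perp u\|\le\frac{\|\Pi u\|}{es}\le\frac{\|v\|}{es}.$$
The same argument applies to the orthogonal complement. By (3.1), $\gamma(s)\le1/s$, and so $\Lambda=O(S^2)$.

Choose $S=\lceil4/(\epsilon\,\mathsf{gap})\rceil$. Lemma 3.1 gives $\|P(S)-\Pi\|\le2\gamma(S)/\mathsf{gap}\le\epsilon/2$. Now take
$$R=\lceil\max(\ell^2,C,6/\epsilon)\rceil,\qquad 1/\eta=\lceil R^{21d}\log(2n/\delta)\rceil,$$
and apply Theorem 5.1 with $J'=J$, followed by (5.4). ∎

## 7 Global Convergence: Starting From Random Local Weights

In this section the problem is homogeneous, and $\mu$ is the level defined in Section 4.

The function $a$ varies by $O(1/L)$ on each cell of the frequency grid. Also $k/n=\rho+O(1/L)$, and $\nu$ has a continuous positive density near $\mu$. Comparing the eigenvalue counts with $\nu$ gives
$$|\lambda_k-\mu|+|\lambda_{k+1}-\mu|=O(1/L),\qquad \frac1n\#\{i:|\lambda_i-\mu|\le\Delta\}=O(\Delta+1/L). \tag{7.1}$$
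In particular, $\|(A-\mu)(\Pi-\Pi_\mu)\|=O(1/L)$.

### 7.1 Initialization

**Lemma 7.1 (The defect of a random start).** *There is a constant $s_0$ with the following property. Let $S\ge s_0$ be an integer, and let $CS^3\le r\le L$. For each tile there is a set of* good *frames, of probability at least $1-e^{-cr/S^2}$, such that if every tile has a good frame, then*
$$\gamma(s)\le4/s\qquad\text{for all integers } s\in[s_0,S].$$
*In particular, $\Lambda=O(S^8)$ in that case.*

*Proof.* *Step 1: A test function.* Define
$$\beta(z)=e^{2z}\big(4-\max(-z,0)^2\big),\qquad f(z)=\frac1{1+\beta(z)} .$$
We have $\beta\ge-1/2$, so $0<f\le2$. The function $f$ is Lipschitz, and $f(z)-\mathbf 1_{z<0}$ decays exponentially as $|z|\to\infty$.

The integral $I_0=\int(f(z)-\mathbf 1_{z<0})\,dz$ is negative, by the following bounds.

- On $(0,\infty)$ we have $f\le e^{-2z}/4$, which contributes at most $1/8$.
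- On $[-1/2,0]$ we have $\beta\ge1$, which contributes at most $-1/4$.
- On $[-2,-1/2]$ the integrand is nonpositive.
- On $(-\infty,-2)$ the integrand is at most $2|\beta|$, which contributes at most $\frac52e^{-4}<0.05$.

Let $\nu'(\mu)>0$ be the density of $\nu$ at $\mu$. By dominated convergence, as $s\to\infty$,
$$\int f(s(\lambda-\mu))\,d\nu(\lambda)=1-\rho+\frac{\nu'(\mu)I_0+o(1)}s .$$
So there are constants $s_0,c_1>0$ such that, with $\kappa=c_1/S\le1$,
$$\int f(s(\lambda-\mu))\,d\nu(\lambda)\le1-\rho-3\kappa\qquad(s_0\le s\le S). \tag{7.2}$$

*Step 2: Separating the tiles.* Fix an integer $s\in[s_0,S]$. The function $\omega\mapsto f(s(a(\omega)-\mu))$ is even and $O(S)$-Lipschitz. Jackson's theorem gives a real, even trigonometric polynomial $\sigma$ of degree $b=O(S^2)$ with
$$f(s(a-\mu))\le\sigma\le f(s(a-\mu))+\kappa .$$

Let $\Sigma$ be the translation-invariant matrix with symbol $\sigma$. Then $f(s(A-\mu))\preceq\Sigma\preceq3I$, and $\Sigma_{ii'}=0$ for $|i-i'|>b$. Since $b<L$, each diagonal entry of $\Sigma$ is the mean of $\sigma$. By (7.2) this is at most $1-\rho-2\kappa$.

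Let $E$ be the set of input cells within distance $b$ of another tile. The matrix $\Sigma-\bigoplus_B\Sigma_{BB}$ is supported on $E\times E$ and has norm at most $3$. Hence
$$f(s(A-\mu))\preceq\bigoplus_BM_B,\qquad M_B=\Sigma_{BB}+3\operatorname{diag}(\mathbf 1_{E\cap B}). \tag{7.3}$$
Let $m_B=|B|-|J\cap B|$. Since $|E\cap B|=O(b/r)|B|$ and $r\ge CS^3$,
$$\operatorname{tr}M_B\le\big(1-\rho-2\kappa+O(b/r)\big)|B|\le m_B-\kappa|B| .$$

*Step 3: Escape.* Let
$$\Omega_B=\{u\in\mathbb R^B:\|u\|=1,\ u^\top M_B^{-1}u\le1\}.$$
Its Gaussian width is at most $\mathbb E\|M_B^{1/2}g\|\le\sqrt{\operatorname{tr}M_B}$. The frame of $B$ spans a uniformly random subspace of codimension $m_B$, and
$$\sqrt{m_B-1}-\sqrt{\operatorname{tr}M_B}\ge\frac{\kappa|B|-1}{2\sqrt{|B|}}\ge\frac{\kappa\sqrt{|B|}}4 .$$
By Lemma 2.1, this subspace misses $\Omega_B$ except with probability $e^{-\kappa^2|B|/32}$.

Suppose it misses $\Omega_B$ in every tile. Inverting (7.3), every $u$ in the range of $P(0)$ satisfies
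$$u^\top f(s(A-\mu))^{-1}u\ge\sum_Bu_B^\top M_B^{-1}u_B\ge\|u\|^2 .$$
Equivalently, $u^\top\beta(s(A-\mu))u\ge0$. For $v=e^{s(A-\mu)}u$, this reads $s^2\|A_-v\|^2\le4\|v\|^2$. By (3.1), $\|A_-P(s)\|\le2/s$.

The orthogonal complement of each frame is also uniformly random. Repeating the argument with $\mu-A$ in place of $A-\mu$, and $1-\rho$ in place of $\rho$, gives $\|A_+P^\perp(s)\|\le2/s$.

Call a frame good if all of its at most $2S$ escape events occur. It fails to be good with probability at most $2Se^{-\kappa^2r/32}\le e^{-cr/S^2}$. The bound on $\Lambda$ follows because $\gamma$ is bounded and nonincreasing. ∎

### 7.2 The uniform guarantee

Take the parameters of Theorem 4.1, choosing $C_1$ and then $C_2$ large. If all frames are good, then $\ell=O(rS^{18})\le r^7$, so $R\ge\ell^2$. By Lemma 3.1, (7.1) and $L\ge S$, we also have
$$\|(A-\mu)(P(S)-\Pi)\|=O(1/S). \tag{7.4}$$

*Proof of Theorem 4.1, uniform part.* All frames are good except with probability $ne^{-cr/S^2}\le\delta/2$. Condition on good frames. Since $\log(4n/\delta)\le R^d$, Theorem 5.1 applies with $J'=J$, $N=n$ and failure probability $\delta/2$.

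By (5.4), (7.1) and (7.4), both errors in the statement are $O(1/S)$. This is at most $\epsilon$ for large $C_1$. ∎

### 7.3 The pointwise guarantee

*Proof of Theorem 4.1, pointwise part.* Fix $i$, and let $J'$ be the set of neurons within distance $R+2RT$ of $i$. Then $|J'|\le N:=(CRT)^d=r^{O(1)}$.

We have $r/S^2\ge\max(C_2K,r^{1/3})$. So all tiles meeting $J'$ have good frames except with probability $Ne^{-cr/S^2}\le\delta/2$. Condition on such frames.

Replace the frames of all other tiles by fixed good frames. From this start, run the $J'$-noisy network $W'_t$ on the same inputs as $W_t$. In (1.1), the update of a column depends only on the input and on columns within distance $2R$. By induction, $W'_t$ and $W_t$ agree on all columns within distance $R+2R(T-t)$ of $i$. Therefore
$$W_TW_T^\top\mathbf e_i=W'_TW_T'^\top\mathbf e_i .$$

Since $\log(4N/\delta)\le R^d$, Theorem 5.1 applies to $W'$ with failure probability $\delta/2$. Let $P(S)$ be the projector of the flow from the modified start. All frames of that start are good, so $P(S)$ satisfies (7.4).

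Let $\Delta=S^{-2/3}$, and let $Q_\Delta$ project onto the eigenvalues in $[\mu-\Delta,\mu+\Delta]$. We can write
$$\mathbf e_i=Q_\Delta\mathbf e_i+(A-\mu)v,\qquad\|v\|\le1/\Delta .$$
By translation invariance and (7.1), $\|Q_\Delta\mathbf e_i\|^2=\operatorname{tr}(Q_\Delta)/n=O(\Delta)$. Using $\|P(S)-\Pi\|\le1$ and the transpose of (7.4), we obtain
$$\|(P(S)-\Pi)\mathbf e_i\|=O\Big(\sqrt\Delta+\frac1{S\Delta}\Big)=O(S^{-1/3}).$$
Together with (5.4) for $W'$, this gives an error of at most $\epsilon$ for large $C_1$. ∎

## 8 Full Wiring Is Slow and Disjoint Patches Fail

*Proof of Theorem 4.3, part 1.* Condition on the samples, and let $X$ be their span. The conditional mean of $\hat P$ commutes with every orthogonal map that fixes $X$ pointwise. It therefore equals $\theta I+M$, where $\theta\in[0,1]$, $\operatorname{rank}M\le T$ and $\|M\|\le1$.

Taking traces gives $\theta\le(k+T)/n$. Hence $\mathbb E\operatorname{tr}(\hat P\Pi)\le k^2/n+2T$. The claim follows from $\|\hat P-\Pi\|_F^2=2k-2\operatorname{tr}(\hat P\Pi)$. ∎

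*Proof of Theorem 4.3, part 2.* Let $Q=WW^\top$ and $\epsilon=\|(A-\lambda_k)(Q-\Pi)\|$. Let $\chi$ be multiplication by the indicator of $B$. The hypothesis says that $Q\chi=\chi Q$.

By (7.1), for large $L$ there are fixed frequency cubes $\Omega_\pm$ on which $\pm(a-\lambda_k)\ge c$. Let $\Pi_\pm$ be the corresponding Fourier projectors on $\mathbb C^{\mathbb T}$. Both $\Pi_+(I-Q)$ and $Q\Pi_-$ have norm $O(\epsilon)$, so
$$\|\Pi_+\chi\Pi_-\|=\|\Pi_+(I-Q)\chi\Pi_-+\Pi_+\chi Q\Pi_-\|=O(\epsilon).$$
The projectors $\Pi_\pm$ commute with translations, so the same bound holds for every translate of $\chi$.

Take a discrete derivative of the indicator of $B$ in each coordinate. The result $g$ is a signed sum of $2^d$ translates, and it is supported on $2^d$ points. Thus $\Pi_+g\Pi_-$ has rank at most $2^d$ and Frobenius norm $O(\epsilon)$.

On the other hand, if $B$ has sides $b_1,\dots,b_d$, then
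$$\|\Pi_+g\Pi_-\|_F^2=\frac1{n^2}\sum_{\omega\in\Omega_+}\sum_{\omega'\in\Omega_-}\prod_{l=1}^d\big|e^{\mathrm ib_l\omega_l}-e^{\mathrm ib_l\omega'_l}\big|^2,$$
where the sums run over grid frequencies. This expression factors over the coordinates.

In each coordinate, $\omega_l$ runs over $m=\Theta(L)$ consecutive grid points. The average of $e^{\mathrm ib_l\omega_l}$ has modulus
$$\Big|\frac{\sin(m\pi b_l/L)}{m\sin(\pi b_l/L)}\Big|\le1-c,$$
because $\pi b_l/L$ is at distance $\Omega(1/m)$ from $\pi\mathbb Z$. The average of $|e^{\mathrm ib_l\omega_l}-e^{\mathrm ib_l\omega'_l}|^2$ is therefore at least $2c$. So the Frobenius norm is $\Omega(1)$, and $\epsilon=\Omega(1)$. ∎

## 9 Conclusions and Future Directions

The locally wired Oja's rule learns a constant fraction of all principal components in a time that does not grow with the size of the pathway. Fully connected equivariant networks need linear time for the same task, and disjoint rectangular patches cannot reach the uniform guarantee.

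### 9.1 Biological aspects

Our inputs have a finite correlation length and a noise floor. Scale-free image spectra are not covered. The guarantees also hold at a prescribed time. When there is no eigengap the ideal receptive fields keep spreading, so a for-all-time guarantee would require understanding the network after they reach the edge of the arbor. It would also be interesting to replace reciprocal feedback by short-range anti-Hebbian connections.

### 9.2 Algorithmic aspects

We have not optimized the exponents, and the optimal tradeoff between radius, accuracy and sample size remains open. Theorem 5.1 needs no stationarity. An analogue of Lemma 7.1 for a neuron density matched to spatially varying statistics would therefore give global convergence for inhomogeneous sheets as well.
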